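# A Short Proof of Pontryagin's Principle for Semilinear Elliptic Variational Inequalities with Bounded Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a new proof of the Pontryagin principle of Bonnans and Tiba for a monotone semilinear elliptic equation containing a maximal monotone graph $\beta$. The control set is bounded, and the data are $C^1$ in the state with $L^s$ bounds. After smoothing $\beta$, we modify a nearly optimal control on each cell of a finite partition in turn and add the resulting inequalities. The comparison principle bounds the sum of the remainders. Neither Ekeland's principle nor a theorem on spike perturbations is needed, and an averaged Yosida approximation serves for every $\beta$.

## 1. Introduction

This paper is concerned with necessary conditions of optimality for a semilinear elliptic variational inequality. The control acts in the nonlinear term and takes its values in a bounded set, and the cost is an integral. No convexity or continuity with respect to the control is assumed.

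Such problems are usually treated by smoothing the monotone graph and adding a penalty centered at the optimal control (see Barbu [2]). Under the present hypotheses the smoothed problem may have no solution. Bonnans and Tiba [6] overcame this with three tools: a special "$\varepsilon$-uniform" approximation of the graph, built in five cases; Ekeland's principle [8]; and the analysis of spike perturbations by Bonnans and Casas [4]. The later treatments known to us, of this and related problems [15], [5], [3], also combine Ekeland's principle with an expansion of the cost under a perturbation of vanishing measure (see also [11]).

Our proof rests on one observation. If a control is changed on a set $S$, its state moves pointwise by at most a function $w_S$ which does not depend on the control and is *additive in $S$*. The linearization errors coming from all the cells of a fine partition therefore have a small sum. The partition, with $N$ cells say, can be fixed before the control is chosen. Any control within $\varepsilon/N$ of the penalized infimum then satisfies an approximate Pontryagin principle, as one sees by adding $N$ inequalities.

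This removes all three tools. We also need no Lebesgue points, no continuity of the costate, no Lyapunov convexity theorem, and no relaxed controls. The only regularity result used is the Hölder estimate for the linear Dirichlet problem.

Several ingredients are borrowed. The scheme of smoothing and passing to the limit comes from [2] and [6], and the distance between controls from [8]. Convergence of graphs [1] and the Hamiltonian formula for the increment of the cost are classical. Maximum principles for suboptimal controls appear in [9] and [13]. Closest in spirit to our argument are the approximate maximum principle for difference schemes [12] and the descent method of [14], which drives the integrated Hamiltonian residual to zero for a linear state equation. We have not found the summation argument of Section 4 in earlier work.

Section 2 states the problem and introduces $w_S$. Section 3 deals with the smoothing, and Section 4 contains the main argument. In Section 5 we obtain Theorem 5.1 of [6], followed by its refinements for particular graphs. Remarks 2.1, 3.1, and 4.1 spell out some conditions that are implicit in [6]. The Appendix proves that the state equation is well posed.

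## 2. Stating the Problem

Throughout, $\Omega\subset\mathbb R^n$ is open and bounded, and its boundary $\Gamma$ is Lipschitz. We fix a finite exponent $s\ge2$ with $s>n/2$, and write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. Let $A$ be the operator associated with the form

$$a(y,z)=\sum_{i,j=1}^n\int_\Omega a_{ij}\,\partial_jy\,\partial_iz\,dx,\qquad y,z\in H_0^1(\Omega),$$

whose coefficients are bounded, measurable, and uniformly elliptic. Its adjoint is $A^*$. We are given a bounded set $K\subset\mathbb R$ and a maximal monotone graph $\beta$ in $\mathbb R\times\mathbb R$ with $0\in\operatorname{dom}\beta$. The state equation and the control problem are

$$Ay+\varphi(x,y,u)+\beta(y)\ni0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\tag{2.1}$$

$$\min\ J(y,u)=\int_\Omega L(x,y,u)\,dx\quad\text{subject to (2.1) and }u(x)\in K\text{ a.e.}\tag{2.2}$$

The functions $\varphi,L:\Omega\times\mathbb R\times K\to\mathbb R$ are measurable in $x$ and $C^1$ in $y$. We assume that $\varphi'_y\ge0$ and that for each $R\ge0$ there is $M_R\in L^s(\Omega)$ with

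$$|\varphi|+|\varphi'_y|+|L|+|L'_y|\le M_R(x)\qquad\text{for }|y|\le R,\ u\in K.\tag{2.3}$$

These hypotheses hold in the whole paper. We usually omit the variable $x$.

A measurable $u:\Omega\to K$ is *feasible* if $\varphi(\cdot,r,u(\cdot))$ and $L(\cdot,r,u(\cdot))$ are measurable for each $r\in\mathbb R$. Constant controls are feasible. So is a control equal to one feasible control on a measurable set and to another on its complement. We put $d(u,v)=|\{u\ne v\}|$, where $|S|$ is the Lebesgue measure of $S$.

Let $G$ and $G^*$ be the inverses of $A,A^*:H_0^1(\Omega)\to H^{-1}(\Omega)$. We use the classical estimate of De Giorgi and Stampacchia [10, Theorems 8.16 and 8.29]: *for some $\tau>0$, both $G$ and $G^*$ are bounded from $L^s(\Omega)$ into $C^{0,\tau}(\bar\Omega)$.* It follows that the reflexive space

$$Y=\{y\in H_0^1(\Omega):Ay\in L^s(\Omega)\},\qquad\|y\|_Y=\|Ay\|_s,$$

is compactly embedded in $C(\bar\Omega)$.

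**Remark 2.1.** Since $K$ is bounded, (2.3) follows from hypotheses (2.6)–(2.9) of [6]. Measurability in $x$ and continuity of $\varphi'_y,L'_y$ in $y$ are used there tacitly, in the spike perturbations and in the passage to the limit. In [6], $Y$ is defined as $W^{2,s}(\Omega)\cap H_0^1(\Omega)$, and $W^{2,s}$ regularity for $A$ is invoked. Whenever that regularity holds, the two spaces coincide with equivalent norms. This is so if $\Gamma$ is $C^{1,1}$ and $a_{ij}\in C^1(\bar\Omega)$ [10, Theorem 9.15]. The regularity can fail at a reentrant corner, which is the reason for our definition.

An equation $Az+h=f$ is always understood in the following sense: for every $q\in H_0^1(\Omega)$, the product $hq$ is integrable and $a(z,q)+\int_\Omega hq=\int_\Omega fq$.

**Lemma 2.1.** *Let $z\in H_0^1(\Omega)$ satisfy $Az+h=f$, where $f\in L^s(\Omega)$ and $hz\ge0$ a.e. Then $|z|\le G|f|$. The same holds with $A^*$ and $G^*$.*

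*Proof.* The function $w=G|f|$ is nonnegative, as testing its equation with $w^-$ shows. Put $q=(z-w)^+$. Where $q>0$ we have $z>0$, hence $h\ge0$. Therefore

$$a(q,q)=a(z-w,q)=\int_\Omega(f-|f|-h)q\le0,$$

so $z\le w$. The same argument applies to $-z$, and to $A^*$. □

The next result is standard. Its proof is in the Appendix.

**Theorem 2.1.** *For each $c\ge0$ there is $R$ with the following property. If $\gamma$ is a maximal monotone graph with $\gamma(0)\cap[-c,c]\ne\emptyset$ and $u$ is feasible, there is exactly one $y\in Y$ such that $\xi:=-Ay-\varphi(y,u)\in\gamma(y)$ a.e. It satisfies*

$$\|y\|_\infty+\|y\|_Y+\|\xi\|_s\le R.$$

We call $y$ the state of $u$ for the graph $\gamma$. Given $c$, we take this $R$, set $M=M_R$, and define for measurable $S\subset\Omega$

$$w_S=G(2M\mathbf 1_S)\ge0.$$

Since $G$ is linear and bounded from $L^s(\Omega)$ into $L^\infty(\Omega)$,

$$\|w_S\|_\infty\to0\ \text{ as }|S|\to0,\qquad\sum_{i=1}^Nw_{S_i}=w_\Omega\ \text{ for every partition }S_1,\dots,S_N\text{ of }\Omega.\tag{2.4}$$

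**Lemma 2.2.** *Let $\gamma$ be as in Theorem 2.1, and let $y,\tilde y$ be the states of two feasible controls $u,v$ that agree outside $S$. Then $|\tilde y-y|\le w_S$.*

*Proof.* Subtracting the two equations gives

$$A(\tilde y-y)+\big[\varphi(\tilde y,v)-\varphi(y,v)+\tilde\xi-\xi\big]=\varphi(y,u)-\varphi(y,v).$$

By monotonicity, the product of the bracket with $\tilde y-y$ is nonnegative. The right-hand side is at most $2M\mathbf 1_S$ in absolute value. Apply Lemma 2.1. □

## 3. Smoothing the Graph

### 3.1. *Choice of $\beta_\varepsilon$*

A *smoothing* of $\beta$ is a family $\{\beta_\varepsilon\}_{0<\varepsilon\le1}$ of maximal monotone graphs, each a $C^1$ function on an open interval containing $0$, such that

$$\begin{aligned}&\text{(i) each }(r,\eta)\in\beta\text{ is the limit, as }\varepsilon\to0,\text{ of points }(r_\varepsilon,\beta_\varepsilon(r_\varepsilon)),\\&\text{(ii) }\beta_\varepsilon(0)\text{ is bounded.}\end{aligned}\tag{3.1}$$

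Every $\beta$ has a smoothing defined on all of $\mathbb R$. The Yosida approximation $b_\varepsilon=\varepsilon^{-1}(I-(I+\varepsilon\beta)^{-1})$ is nondecreasing and $\varepsilon^{-1}$-Lipschitz, and $b_\varepsilon(r+\varepsilon\eta)=\eta$ whenever $\eta\in\beta(r)$. Its average

$$\beta_\varepsilon(r)=\frac1\varepsilon\int_r^{r+\varepsilon}b_\varepsilon(\sigma)\,d\sigma\tag{3.2}$$

is $C^1$ and nondecreasing. It takes the value $\eta$ somewhere in $[r+\varepsilon\eta-\varepsilon,\ r+\varepsilon\eta]$, which gives (i). For $\eta\in\beta(0)$ we have $|\beta_\varepsilon(0)|\le|b_\varepsilon(0)|+1\le|\eta|+1$, which gives (ii).

**Remark 3.1.** The $\varepsilon$-uniform approximations constructed in [6, Section 3.2] are also smoothings. Their defining inequality $\beta(r-\varepsilon)\le\beta_\varepsilon(r)\le\beta(r+\varepsilon)$ implies (i). Condition (ii) can be read off their formulas, and it is what makes the bound in $Y$ used in [6] independent of $\varepsilon$.

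**Lemma 3.1.** *Let $\varepsilon_k\to0$, $y_k\to y$ in $C(\bar\Omega)$, and $\xi_k\rightharpoonup\xi$ in $L^s(\Omega)$. Suppose that $\xi_k=\beta_{\varepsilon_k}(y_k)$ for all $k$, or that $\xi_k\in\beta(y_k)$ for all $k$. Then $\xi\in\beta(y)$ a.e.*

*Proof.* Fix $(r,\eta)\in\beta$. In either case, monotonicity provides $(r_k,\eta_k)\to(r,\eta)$ with $(\xi_k-\eta_k)(y_k-r_k)\ge0$ a.e. Taking weak limits gives $(\xi-\eta)(y-r)\ge0$ a.e. Let $(r,\eta)$ run through a countable dense subset of $\beta$ and use maximality. □

### 3.2. *Convergence of the States*

Fix a smoothing, and take $c$ so large that Theorem 2.1 applies to $\beta$ and to all $\beta_\varepsilon$. Denote the corresponding states of $u$ by $y_u$ and $y_u^\varepsilon$, and put

$$F(u)=J(y_u,u),\qquad F_\varepsilon(u)=J(y_u^\varepsilon,u),\qquad\kappa_\varepsilon=\sup_{u\text{ feasible}}|F_\varepsilon(u)-F(u)|.$$

**Theorem 3.1.** *As $\varepsilon\to0$, we have $\sup_u\|y_u^\varepsilon-y_u\|_\infty\to0$ and $\kappa_\varepsilon\to0$.*

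*Proof.* Take any $\varepsilon_k\to0$ and any feasible $u_k$. Let $(y_k,\xi_k)$ and $(\tilde y_k,\tilde\xi_k)$ be the pairs given by Theorem 2.1 for $u_k$, with the graphs $\beta_{\varepsilon_k}$ and $\beta$. Along a subsequence, $y_k\to y$ and $\tilde y_k\to\tilde y$ uniformly, while $\xi_k\rightharpoonup\xi$ and $\tilde\xi_k\rightharpoonup\tilde\xi$ in $L^s(\Omega)$. By Lemma 3.1, $\xi\in\beta(y)$ and $\tilde\xi\in\beta(\tilde y)$.

Test the difference of the two equations with $z_k=y_k-\tilde y_k$. Since $\varphi'_y\ge0$,

$$a(z_k,z_k)\le-\int_\Omega(\xi_k-\tilde\xi_k)z_k\longrightarrow-\int_\Omega(\xi-\tilde\xi)(y-\tilde y)\le0.$$

Hence the uniform limit of $z_k$ along the subsequence is $0$. This proves the first assertion. The second follows from $|F_\varepsilon(u)-F(u)|\le\|M\|_1\|y_u^\varepsilon-y_u\|_\infty$. □

## 4. Study of the Smoothed Problem

From now on, $C$ denotes constants independent of $\varepsilon$, of the controls, and of the partitions. The Hamiltonian is

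$$H(x,y,u,p)=L(x,y,u)-p\,\varphi(x,y,u).$$

A *costate* of $u$ is a solution $p\in H_0^1(\Omega)$ of

$$A^*p+\varphi'_y(y,u)p+\beta'_\varepsilon(y)p=L'_y(y,u),\qquad\text{where }y=y_u^\varepsilon.\tag{4.1}$$

The coefficients of $p$ are nonnegative. Lemma 2.1 and testing with $p$ therefore show that every costate satisfies

$$\|p\|_\infty+\|p\|_{H_0^1}+\int_\Omega\beta'_\varepsilon(y)p^2\le C.\tag{4.2}$$

In the rest of this section we assume that, for each $\varepsilon$,

$$\text{all the states }y_u^\varepsilon\text{ take their values in one compact interval }I_\varepsilon\subset[-R,R]\cap\operatorname{dom}\beta_\varepsilon.\tag{4.3}$$

This is automatic when $\operatorname{dom}\beta_\varepsilon=\mathbb R$, in particular for (3.2): take $I_\varepsilon=[-R,R]$. Under (4.3) the coefficients of $p$ in (4.1) lie in $L^s(\Omega)$. As $H_0^1(\Omega)\subset L^{2s/(s-1)}(\Omega)$, the Lax–Milgram theorem gives a unique costate.

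### 4.1. *Summing over a Partition*

**Lemma 4.1.** *Assume (4.3). Let $t>0$, and let $S_1,\dots,S_N$ be a measurable partition of $\Omega$ with $w_{S_i}\le t$ for all $i$. Let $u$ be feasible, with state $y=y_u^\varepsilon$ and costate $p$. Put*

$$h(x,r)=H(x,r,u(x),p(x))-p(x)\beta_\varepsilon(r),$$

$$\omega(x)=\sup\{|h'_r(x,r)-h'_r(x,y(x))|:\ r\in I_\varepsilon,\ |r-y(x)|\le t\}.$$

*For a feasible $v$, let $v_i$ equal $v$ on $S_i$ and $u$ elsewhere. Then*

$$\sum_{i=1}^N\big[F_\varepsilon(v_i)-F_\varepsilon(u)\big]\le\int_\Omega\big[H(y,v,p)-H(y,u,p)\big]+Ct+C\int_\Omega\omega.\tag{4.4}$$

*Proof.* Let $y_i=y_{v_i}^\varepsilon$. Testing its equation with $p$ gives

$$F_\varepsilon(v_i)=\int_\Omega\big[H(y_i,v_i,p)-p\beta_\varepsilon(y_i)\big]-a(y_i,p),$$

and the same formula holds for $u$ and $y$. By (4.1), $a(y_i-y,p)=\int_\Omega h'_r(y)(y_i-y)$. Subtracting, we obtain

$$F_\varepsilon(v_i)-F_\varepsilon(u)=\int_{S_i}\big[H(y_i,v,p)-H(y_i,u,p)\big]+\int_\Omega\big[h(y_i)-h(y)-h'_r(y)(y_i-y)\big].$$

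Lemma 2.2 gives $|y_i-y|\le w_{S_i}\le t$. By (2.3) and (4.2), replacing $y_i$ by $y$ changes the first integrand by at most $CtM$. By the mean value theorem, the second integrand is at most $\omega\,w_{S_i}$. Sum over $i$ and use $\sum_iw_{S_i}=w_\Omega\le C$. □

### 4.2. *An Approximate Minimum Principle*

**Theorem 4.1.** *Let $\bar u$ solve (2.2), and let the smoothing satisfy (4.3). There are feasible controls $u^\varepsilon$, with states $y^\varepsilon=y_{u^\varepsilon}^\varepsilon$ and costates $p^\varepsilon$, such that as $\varepsilon\to0$*

$$d(u^\varepsilon,\bar u)\to0\quad\text{and}\quad\int_\Omega\big[H(y^\varepsilon,u^\varepsilon,p^\varepsilon)-H(y^\varepsilon,v,p^\varepsilon)\big]^+\to0\quad\text{for all }v\in K.\tag{4.5}$$

*Proof.* Put $\delta=(\kappa_\varepsilon+\varepsilon)^{1/2}$, which tends to $0$ by Theorem 3.1. We make three choices, in this order.

1. Choose $t\in(0,\varepsilon]$ such that $|\beta'_\varepsilon(r)-\beta'_\varepsilon(r')|\le\varepsilon$ whenever $r,r'\in I_\varepsilon$ and $|r-r'|\le t$.
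2. Using (2.4), choose a partition $S_1,\dots,S_N$ of $\Omega$ with $w_{S_i}\le t$ for all $i$.
3. Choose a feasible $u^\varepsilon$ at which the bounded function $F_\varepsilon+\delta\,d(\cdot,\bar u)$ is within $\varepsilon/N$ of its infimum.

Comparing $u^\varepsilon$ with $\bar u$ and using $F(\bar u)\le F(u^\varepsilon)$, we get

$$\delta\,d(u^\varepsilon,\bar u)\le F_\varepsilon(\bar u)-F_\varepsilon(u^\varepsilon)+\varepsilon\le2\kappa_\varepsilon+\varepsilon\le2\delta^2.$$

Thus $d(u^\varepsilon,\bar u)\to0$.

Now let $v$ be any feasible control, and use the notation of Lemma 4.1 with $u=u^\varepsilon$. Comparing $u^\varepsilon$ with $v_i$ gives

$$F_\varepsilon(v_i)-F_\varepsilon(u^\varepsilon)\ge-\delta|S_i|-\varepsilon/N.$$

Adding these $N$ inequalities and applying (4.4), we find

$$\int_\Omega\big[H(y^\varepsilon,u^\varepsilon,p^\varepsilon)-H(y^\varepsilon,v,p^\varepsilon)\big]\le\delta|\Omega|+C\varepsilon+C\int_\Omega\omega.\tag{4.6}$$

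To estimate $\omega$, let $m_\varepsilon(x)$ be the sum of the moduli of continuity, at scale $\varepsilon$, of $\varphi'_y(x,\cdot,\bar u(x))$ and $L'_y(x,\cdot,\bar u(x))$ on $[-R,R]$. Then $m_\varepsilon\le4M$ and $m_\varepsilon\to0$ a.e. By (2.3), (4.2), and the choice of $t$,

$$\omega\le C\big(\varepsilon+m_\varepsilon+M\mathbf 1_{\{u^\varepsilon\ne\bar u\}}\big)\longrightarrow0\quad\text{in }L^1(\Omega).$$

So the right-hand side of (4.6), which does not depend on $v$, tends to $0$. Given $v\in K$, apply (4.6) to the control equal to $v$ where the bracket in (4.5) is positive and to $u^\varepsilon$ elsewhere. This gives (4.5). □

**Remark 4.1.** Condition (4.3) has content only when $\beta_\varepsilon$ has a pole. It is used tacitly in [6], at least for each individual state, when the costate is placed in $Y$ and $\beta_\varepsilon(y^k)$ is said to converge in $L^\infty(\Omega)$. It holds if $|\beta_\varepsilon(r)|$ grows at least like $|r-r_0|^{-m}$ at each pole $r_0$, with $m\tau s\ge n$. Indeed, the states are bounded in $C^{0,\tau}(\bar\Omega)$, so values arbitrarily near $r_0$ would contradict $\|\beta_\varepsilon(y)\|_s\le R$. Theorem 4.1 thus also applies to the $\varepsilon$-uniform approximations of [6] once $\tan^2$ is replaced there by a high even power of $\tan$.

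## 5. Back to the Original Problem

**Theorem 5.1.** *Under the hypotheses of Section 2, let $\bar u$ solve (2.2), and put $\bar y=y_{\bar u}$.*

(a) *For the smoothing (3.2), and more generally for every smoothing satisfying (4.3), there are feasible controls $u^\varepsilon$, with states $y^\varepsilon$ and costates $p^\varepsilon$, that satisfy (4.5).*

(b) *For any smoothing and any family $(u^\varepsilon,y^\varepsilon,p^\varepsilon)$ of controls, states, and costates satisfying (4.5), we have as $\varepsilon\to0$*

$$d(u^\varepsilon,\bar u)\to0,\tag{5.1}$$

$$y^\varepsilon\to\bar y\quad\text{weakly in }Y\text{ and strongly in }L^\infty(\Omega).\tag{5.2}$$

*Along a sequence $\varepsilon\to0$, the costates $p^\varepsilon$ converge to some $\bar p$ weakly in $H_0^1(\Omega)$ and weakly star in $L^\infty(\Omega)$, and $\beta'_\varepsilon(y^\varepsilon)p^\varepsilon$ converges to some $\rho$ weakly in $H^{-1}(\Omega)$. Every such pair $(\bar p,\rho)$ satisfies*

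$$A^*\bar p+\varphi'_y(\cdot,\bar y,\bar u)\bar p+\rho=L'_y(\cdot,\bar y,\bar u)\ \text{ in }\Omega,\qquad\bar p=0\ \text{ on }\Gamma,\tag{5.3}$$

*and, for each $v\in K$,*

$$H(\cdot,\bar y,\bar u,\bar p)\le H(\cdot,\bar y,v,\bar p)\qquad\text{a.e. in }\Omega.\tag{5.4}$$

*Proof.* Part (a) is Theorem 4.1, and (5.1) is part of (4.5). By Lemma 2.2, Theorem 3.1, and (2.4),

$$\|y^\varepsilon-\bar y\|_\infty\le\|y_{u^\varepsilon}^\varepsilon-y_{u^\varepsilon}\|_\infty+\|w_{\{u^\varepsilon\ne\bar u\}}\|_\infty\to0.$$

Since $y^\varepsilon$ is bounded in $Y$, (5.2) follows.

Let $f$ be any of $\varphi,\varphi'_y,L,L'_y$, and let $v\in K$. From (2.3), (5.1), (5.2), and dominated convergence,

$$f(y^\varepsilon,u^\varepsilon)\to f(\bar y,\bar u),\qquad f(y^\varepsilon,v)\to f(\bar y,v)\qquad\text{in }L^s(\Omega).\tag{5.5}$$

By (4.2), there is a sequence along which $p^\varepsilon$ converges to some $\bar p$ in the stated sense. Along any such sequence, (5.5) shows that

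$$\beta'_\varepsilon(y^\varepsilon)p^\varepsilon=L'_y(y^\varepsilon,u^\varepsilon)-\varphi'_y(y^\varepsilon,u^\varepsilon)p^\varepsilon-A^*p^\varepsilon$$

converges weakly in $H^{-1}(\Omega)$, and that its limit $\rho$ satisfies (5.3).

Again by (5.5), $H(y^\varepsilon,u^\varepsilon,p^\varepsilon)-H(y^\varepsilon,v,p^\varepsilon)$ converges weakly in $L^s(\Omega)$ to $H(\bar y,\bar u,\bar p)-H(\bar y,v,\bar p)$. By (4.5), this limit has a nonpositive integral over every measurable set. This is (5.4). □

The family considered in [6, Theorem 5.1] satisfies (4.5), since it satisfies $d(u^\varepsilon,\bar u)=O(\varepsilon^{1/2})$ and a pointwise Hamiltonian inequality with error $O(\varepsilon^{1/2})$. Part (b), which does not require (4.3), therefore contains that theorem. Part (a) replaces the construction on which it rests.

The refinements in [6, Corollary 5.1 and Theorem 5.2] also follow, both from the single smoothing (3.2).

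**Corollary 5.1.** *Let $(\bar p,\rho)$ be given by Theorem 5.1 for the smoothing (3.2).*

(i) *If $\beta$ is constant on an open interval $I$, then $\rho$ vanishes on the open set $\{x\in\Omega:\bar y(x)\in I\}$.*

(ii) *If $\beta$ is the subdifferential of the indicator function of $[0,\infty)$, then $\operatorname{supp}\rho\subset\{\bar y=0\}$ and $[A\bar y+\varphi(\cdot,\bar y,\bar u)]\,\bar p=0$ a.e.*

*Proof.* (i) If $\beta=\eta$ on $I$, then $b_\varepsilon=\eta$ on $I+\varepsilon\eta$. By (3.2) and (5.2), $\beta'_\varepsilon(y^\varepsilon)$ vanishes on any given compact subset of $\{\bar y\in I\}$ once $\varepsilon$ is small.

(ii) The first claim follows from (i). Here $b_\varepsilon(r)=\min(r,0)/\varepsilon$, so $\beta_\varepsilon$ is concave, nonpositive, and zero on $[0,\infty)$. Hence $|\beta_\varepsilon(r)|\le r^-\beta'_\varepsilon(r)$. Since $\bar y\ge0$, (4.2) and (5.2) give

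$$\int_\Omega|\beta_\varepsilon(y^\varepsilon)|(p^\varepsilon)^2\le C\|(y^\varepsilon)^-\|_\infty\to0.$$

The function $|\beta_\varepsilon(y^\varepsilon)|=Ay^\varepsilon+\varphi(y^\varepsilon,u^\varepsilon)$ converges weakly in $L^2(\Omega)$ to $A\bar y+\varphi(\bar y,\bar u)\ge0$. Along the chosen sequence, $(p^\varepsilon)^2\to\bar p^2$ in $L^2(\Omega)$ by Rellich's theorem and (4.2). So the nonnegative function $[A\bar y+\varphi(\bar y,\bar u)]\bar p^2$ has integral zero. □

## Appendix

We prove Theorem 2.1. The $L^s$ estimate below is the classical one (see [7] and the Appendix of [6]). We use Lemma 2.1 and Section 3.1, neither of which depends on Theorem 2.1.

(a) *Smooth graphs.* Let $\gamma$ be $C^1$ and nondecreasing on $\mathbb R$, with $|\gamma(0)|\le c+1$. Put $R_0=\|G(M_0+c+1)\|_\infty$, let $T$ be the projection of $\mathbb R$ onto $[-R_0,R_0]$, and set

$$\psi(x,r)=\varphi(x,Tr,u(x))+\gamma(Tr).$$

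The map $y\mapsto-G\psi(\cdot,y)$ is continuous on $C(\bar\Omega)$ and has relatively compact range. By Schauder's theorem it has a fixed point $y$, which lies in $Y$. Lemma 2.1, applied to $Ay+[\psi(y)-\psi(0)]=-\psi(0)$, gives $|y|\le R_0$. Hence $Ay+\varphi(y,u)+\gamma(y)=0$.

Let $g=\gamma(y)-\gamma(0)$. Then $q=|g|^{s-2}g$ is obtained by composing the bounded function $y$ with a nondecreasing $C^1$ function that vanishes at $0$. So $q\in H_0^1(\Omega)$ and $a(y,q)\ge0$. Testing with $q$ and using Hölder's inequality, we get

$$\|g\|_s\le\|\varphi(y,u)+\gamma(0)\|_s\le\|M_{R_0}+c+1\|_s.$$

This bounds $\|\gamma(y)\|_s$, and then $\|Ay\|_s$, independently of $\gamma$ and $u$.

(b) *General graphs.* Apply (a) to the smoothing $\gamma_\varepsilon$ of $\gamma$ given by (3.2), for which $|\gamma_\varepsilon(0)|\le c+1$. Along a sequence $\varepsilon\to0$, the solutions $y_\varepsilon$ converge to some $y$, weakly in $Y$ and uniformly. Then $\gamma_\varepsilon(y_\varepsilon)\rightharpoonup\xi=-Ay-\varphi(y,u)$ in $L^s(\Omega)$, and $\xi\in\gamma(y)$ a.e. by Lemma 3.1. The bounds of (a) pass to the limit.

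(c) *Uniqueness.* The difference of two solutions satisfies the hypotheses of Lemma 2.1 with $f=0$, so it vanishes. □
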